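# Limits to the tuning of generalized-mean estimators of the Weibull tail coefficient: a comparison at optimal levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized-mean estimators of the Weibull tail coefficient $\theta$ depend on an exponent $p$ and on a number $k$ of top order statistics. We study the smallest root mean square error that tuning can produce. The model is positive with a smooth quantile function, and $(p,k)$ is any deterministic sequence with $k\le\kappa n$, for a fixed $\kappa<1$. For the mean-of-order-$p$ estimator, the answer depends on the sign of one explicit function $g$ of the threshold. The error has order $n^{-1/2}$ if $g$ is somewhere positive. It has order $n^{-1/3}$, with an explicit constant, if $g$ is non-positive and touches zero. It is equivalent to $|g(\ln n)|$ if $g$ is negative and regularly varying with negative index. In the last two cases we also bound all statistics that are monotone in the log-excesses and have no upward bias under Pareto sampling. They can gain the sharp factor $\sqrt3\,{\rm e}^{1/3}/2\approx1.21$ in the second case, and nothing at first order in the third. For Weibull data, with the normalizing factor $\ln(n/k)$ and $\kappa\ge1/{\rm e}$, the optimal errors are equivalent to $\theta(2/n)^{1/3}$ for these statistics, $\sqrt3\,\theta({\rm e}/(4n))^{1/3}$ for the mean-of-order-$p$, and $6\theta\ln\ln n/\ln^2n$ for the power mean of the log-excesses.

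**Keywords:** Generalized means, Log-excesses, Lower bounds, Optimal sample fraction, Statistics of extremes, Weibull tail coefficient

## 1 Introduction and scope of the article

Consider $n$ *independent, identically distributed* (IID) positive *random variables* (RV's) with distribution function $F$ and *order statistics* (OS's) $X_{1:n}\le\dots\le X_{n:n}$. Put $Q(t):=F^{\leftarrow}(1-{\rm e}^{-t})$. The right tail is of Weibull type, with *Weibull tail coefficient* (WTC) $\theta>0$, when $Q(t)=t^\theta L(t)$ with $L$ slowly varying. We assume throughout a smooth version of this property.

**(A)** The function $Q$ is twice continuously differentiable on $(0,\infty)$, and
$$\xi(t):=\frac{Q'(t)}{Q(t)}=\frac{\theta+b(t)}{t}>0,$$
where $b$ is bounded and $b(t)\to0$ as $t\to\infty$.

The function $b$ is the usual choice of rate function in the second-order condition [2]. Just above the threshold $Q(t)$, the data resemble a Pareto sample with *extreme value index* (EVI) $\xi(t)$. The Weibull, Gamma, Half-Normal and Half-Logistic models all satisfy (A).

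### 1.1 Generalized-mean EVI- and WTC-estimators

The log-excesses are $V_{ik}:=\ln X_{n-i+1:n}-\ln X_{n-k:n}$, $1\le i\le k<n$, and their average is the Hill estimator [3]. Two of its generalizations are the mean-of-order-$p$ [4–6],
$${\rm H}_p:=\frac1p\Big\{1-\Big(\frac1k\sum_{i=1}^k{\rm e}^{pV_{ik}}\Big)^{-1}\Big\},\qquad p\in\mathbb R,$$
with ${\rm H}_0$ the Hill estimator, and the power mean of the log-excesses [7, 8],
$${\rm PM}_p:=\Big(\frac1{k\,\Gamma(1+p)}\sum_{i=1}^kV_{ik}^p\Big)^{1/p},\qquad p>-1,\ p\ne0.$$
Each becomes a WTC-estimator after division by a constant $T_{n,k}$. The two standard choices [2, 9] are
$$T^{\rm GG}_{n,k}:=\frac1{\ln(n/k)},\qquad T^{\rm G}_{n,k}:=\frac1k\sum_{i=1}^k\ln\ln\frac{n+1}{i}-\ln\ln\frac{n+1}{k+1}.$$

Henriques-Rodrigues *et al.* [1] studied the four resulting classes for fixed $p$ and intermediate $k$. They ranked the classes by the simulated *root mean square error* (RMSE) at the best level $k$, and they left a theoretical comparison at optimal levels open in their Remark 3. Their expansion of ${\rm H}_p$ does not involve $p$. Yet their simulations, like those of Caeiro *et al.* [10], show large gains from negative exponents, and they use values as extreme as $p=-25$. This raises the question of how much can be gained from all choices of $(p,k)$.

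For Pareto-type tails, comparisons at optimal levels are well developed [11, 12], and Kevei *et al.* [13] studied ${\rm PM}_p$ with $p\to+\infty$. For Weibull-type tails, Gardes and Girard [2] ranked three normalizations of the Hill estimator according to the sign and size of $b$. Diebolt *et al.* [14] proposed a bias reduction, and Asimit *et al.* [15] showed that both bias reduction and the notion of an optimal sample fraction can fail in this setting. Beirlant *et al.* [16] derived local asymptotic efficiency bounds. We are not aware of an earlier lower bound that holds uniformly in $p$, or uniformly over monotone statistics.

To state the results, fix $\kappa\in(0,1)$ and admit the levels $1\le k\le\kappa n$. This restriction keeps the left tail out of the problem. Write
$$t:=\ln(n/k)\ge t_*:=\ln(1/\kappa).$$
For either normalization, define
$$R_n^{\rm H}:=\inf_{p,k}{\rm RMSE}\big[{\rm H}_p/T_{n,k}\big],\qquad R_n^{\rm PM}:=\inf_{p,k}{\rm RMSE}\big[{\rm PM}_p/T_{n,k}\big].$$
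As in the tables of [1], $p$ and $k$ are non-random but may depend on $n$ and on $F$.

We also consider a much larger class. A *monotone statistic* is a symmetric Borel function $\Phi$ of the $k$ log-excesses that is bounded below and non-decreasing in each argument. All ${\rm H}_p$ and ${\rm PM}_p$ are monotone. With $E_1,E_2,\dots$ IID standard exponential RV's, the *upward Pareto bias* of $\Phi$ is
$${\rm PB}(\Phi):=\frac1{T_{n,k}}\sup_{0<x\le\theta T_{n,k}}\big(\mathbb E\,\Phi(xE_1,\dots,xE_k)-x\big)_+ .$$
We put
$$R_n^{\rm M}:=\inf_{\Phi,k}\big\{{\rm RMSE}[\Phi/T_{n,k}]+{\rm PB}(\Phi)\big\}.$$
The second term is needed because constants are monotone.

The continuous versions of the two normalizations are
$$T^{\rm GG}(s):=\frac1s,\qquad T^{\rm G}(s):=\int_0^\infty\frac{{\rm e}^{-u}}{s+u}\,du.$$
With $T$ denoting either of them, let
$$g(s):=\frac{\xi(s)}{T(s)}-\theta,\qquad a(s):=-\frac{T'(s)}{T(s)},\qquad w(s):=\frac{{\rm e}^{-s}}{a(s)}.$$
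For GG, this gives $g=b$ and $w(s)=s\,{\rm e}^{-s}$. We say that **(N)** holds if $g\le0$ on $[t_-,\infty)$ for some $t_-<t_*$, and we distinguish three cases.

- **Case I.** $g(s)>0$ for some $s\ge t_*$.
- **Case II.** (N) holds and $\mathcal Z:=\{s\ge t_*:g(s)=0\}$ is not empty. We then put $w^*:=\max_{\mathcal Z}w$.
- **Case III.** $g<0$ on $[t_*,\infty)$, and $|g|$ is regularly varying with a negative index. By continuity, (N) holds.

Under (A), and for both normalizations, we prove the following.

| | Case I | Case II | Case III |
|---|---|---|---|
| $R_n^{\rm H}$ | $\asymp n^{-1/2}$ | $\sim\sqrt3\,\theta\,(4nw^*)^{-1/3}$ | $\sim\lvert g(\ln n)\rvert$ |
| $R_n^{\rm M}$ | not treated | $\sim\theta\,\big(2/({\rm e}\,nw^*)\big)^{1/3}$ | $\ge(1+o(1))\lvert g(\ln n)\rvert$ |

Under (N) we also prove that $R_n^{\rm PM}\ge(6+o(1))\,\theta\ln\ln n/\ln^2n$, with equality for Weibull data and the GG normalization. In Case II, therefore, one generalized mean can be tuned to a polynomial rate and the other cannot.

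Section 2 contains these results and applies them to particular models. Section 3 compares them with the simulations published in [1], and Section 4 concludes.

## 2 Asymptotic behaviour at optimal levels

Replacing $X$ by $X^{1/\theta}$ divides $g$, the RMSE and PB by $\theta$, and multiplies the exponent of ${\rm H}_p$ by $\theta$. **In Subsection 2.1 and in all lemmas and proofs we therefore take $\theta=1$**, so that $\xi=(1+g)T$.

The positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, do not depend on $n$, $k$ or $p$, and $n$ is always large. To bound an infimum from below, we take an arbitrary sequence of tunings and pass freely to subsequences. In particular, we may assume that $t\to t_0\in[t_*,\infty]$.

### 2.1 Distributional representations and auxiliary results

Fix $t_-\in[t_*/2,t_*)$. Choose it so that $g\le0$ on $[t_-,\infty)$ under (N), with strict inequality in Case III. Let
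$$I:=\{s:|s-t|\le(1-t_-/t_*)\,t\}\subset[t_-,\infty).$$

By Rényi's representation, the log-excesses are distributed, up to their order, as
$$V_i=V_\tau(E_i),\quad 1\le i\le k,\qquad V_s(u):=\int_0^u\xi(s+z)\,dz.$$
Here $\tau=\sum_{j=k+1}^nE_j/j$ is independent of $E_1,\dots,E_k$. A subscript $s$ on $\mathbb E$, $\mathbb P$, the standard deviation ${\rm sd}$ or a norm denotes conditioning on $\tau=s$. Bars denote averages over $i\le k$.

Since $|\mathbb E\tau-t|\le1/k$, and $-\ln(1-z)-z\le z^2$ for $|z|\le1/2$, we have
$$\mathbb E(\tau-t)^2\le2/k,\qquad \mathbb E\,{\rm e}^{\lambda|\tau-t|}\le4\,{\rm e}^{\lambda^2/k}\quad(0\le\lambda\le k/2).\tag{1}$$
As $kt^2\to\infty$ uniformly in $k$, it follows that $\mathbb P(\tau\in I)\to1$. It also follows that
$$\mathbb P(|\tau-t|>x)\le4\,{\rm e}^{-kx^2/4}\quad(0<x\le1),\qquad \mathbb P(\tau\notin I)\le4\,{\rm e}^{-ck}.\tag{2}$$
For $s\in I$ and $u\ge0$, condition (A) gives
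$$\frac1{t(1+u)}\lesssim\xi(s+u)\lesssim\frac1t,\qquad \frac{\min(u,1)}t\lesssim V_s(u)\lesssim\frac ut.\tag{3}$$

Both functions $T$ are smooth, with $a>0$, and $sT(s)\to1$ and $sa(s)\to1$ as $s\to\infty$. Moreover,
$$T_{n,k}\asymp\frac1t,\qquad \varrho(s):=\frac{T(s)}{T_{n,k}}=1+O\Big(\frac{|s-t|}t+\frac{\ln(2k)}k\Big),\quad s\in I.\tag{4}$$
This is immediate for GG. For G, put $t':=\ln\frac{n+1}{k+1}\in[t-1/k,t]$ and $f(u):=\ln(1+\ln(1/u)/t')$. The function $f$ is decreasing, so $kT_{n,k}/(k+1)$ lies between $\int_{1/(k+1)}^1f\gtrsim1/t$ and $\int_0^1f=T(t')$. These two integrals differ by $O(\ln(2k)/(kt))$, which proves (4). In particular,
$$\varrho(\tau)=1+O_{\mathbb P}\Big(\frac1{t\sqrt k}+\frac{\ln(2k)}k\Big).\tag{5}$$

We shall use four standard inequalities. First, let $\Psi\ge0$ be smooth and non-decreasing in each of $j$ IID standard exponential RV's $Z_i$, and possibly dependent on further independent variables. Fubini's theorem gives ${\rm Cov}(\Psi,Z_i)=\mathbb E[Z_i\,\partial_i\Psi]$. Hence (compare [17])
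$${\rm sd}(\Psi)\ge j^{-1/2}\,\mathbb E\sum_{i=1}^jZ_i\,\partial_i\Psi.\tag{6}$$
Next, for independent centred RV's $\eta_i$, the inequalities of Rosenthal [18] and of von Bahr and Esseen [19] read
$$\mathbb E\Big(\sum\eta_i\Big)^8\lesssim\Big(\sum\mathbb E\eta_i^2\Big)^4+\sum\mathbb E\eta_i^8,\qquad \mathbb E\Big|\sum\eta_i\Big|^{3/2}\le2\sum\mathbb E|\eta_i|^{3/2}.$$
Finally, for independent non-negative RV's $\eta_i$ and $x>0$, Maurer's inequality [20] is
$$\mathbb P\Big(\sum(\eta_i-\mathbb E\eta_i)\le-x\Big)\le\exp\Big(-\frac{x^2}{2\sum\mathbb E\eta_i^2}\Big).$$

**Lemma 1.** *Assume (N), and let $\gamma(s):=1-\sup_{u\ge0}\xi(s+u)/T(s)$ for $s\ge t_-$. Then $\gamma$ is continuous and non-negative, and it is positive wherever $g<0$. In Case III,*
$$\gamma_n:=\min\{\gamma(s):t_-\le s\le\ln n+\sqrt{\ln n}\}\sim|g(\ln n)|.$$

*Proof.* The first claims hold because $\xi$ is continuous, $\xi\le T$, and $T$ decreases strictly to zero.

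In Case III, let $\beta<0$ be the index of $|g|$. The quantity $\gamma(s)$ is the infimum over $u$ of
$$1-(1+g(s+u))\,T(s+u)/T(s).$$
At $u=0$ this equals $|g(s)|$. Fix $\epsilon>0$ and let $s\to\infty$. For $u\le\epsilon s$ the expression is at least $|g(s+u)|\ge(1+o(1))(1+\epsilon)^\beta|g(s)|$. For $u>\epsilon s$ it is bounded away from zero. Hence $\gamma\sim|g|$. A positive continuous function that is regularly varying with negative index is equivalent to its running minimum [21, Theorem 1.5.3], and the result follows. ∎

### 2.2 Monotone statistics of the log-excesses

The next lemma combines stochastic ordering with a second-moment change of measure. The latter device is familiar from the constrained risk inequality of Brown and Low [22]. Monotonicity is what produces the positive part in $J$.

**Lemma 2.** *For $s,x>0$, let*
$$J(s,x):=\int_0^\infty\Big(\frac{\xi(s+u)}x-1\Big)_+^2{\rm e}^{-u}\,du.$$
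*For every monotone $\Phi$ and every $\delta\in(0,1)$, with $x=(1-\delta)T_{n,k}$,*
$${\rm RMSE}[\Phi/T_{n,k}]+{\rm PB}(\Phi)\ge\delta\,\big(\mathbb E\,{\rm e}^{-kJ(\tau,x)}\big)^{1/2}.\tag{7}$$

*Proof.* Given $\tau=s$, the $V_i$ are IID, with hazard rate $\lambda(v)=1/\xi(s+u)$ at $v=V_s(u)$. Let $V_1^*,\dots,V_k^*$ be IID with hazard rate $\lambda^*:=\max(\lambda,1/x)$. Denote the two densities by $f,f^*$ and the two cumulative hazards by $\Lambda\le\Lambda^*$. Then
$$\int\frac{(f^*)^2}f=\int\Big\{2\lambda^*-\lambda+\frac{(\lambda^*-\lambda)^2}\lambda\Big\}{\rm e}^{-(2\Lambda^*-\Lambda)}\le1+\int\Big(\frac{\lambda^*}\lambda-1\Big)^2\lambda\,{\rm e}^{-\Lambda}=1+J(s,x).$$
Each $V_i^*$ is stochastically smaller than $xE_i$, so $\mathbb E\,\Phi(V^*)\le x+T_{n,k}{\rm PB}(\Phi)$. By the Cauchy–Schwarz inequality,
$$\delta-{\rm PB}(\Phi)\le\mathbb E\big[1-\Phi(V^*)/T_{n,k}\big]\le\big\|1-\Phi(V)/T_{n,k}\big\|_{2,s}\,{\rm e}^{kJ(s,x)/2}.$$
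Thus the RMSE is at least $(\delta-{\rm PB}(\Phi))_+(\mathbb E\,{\rm e}^{-kJ})^{1/2}$. The last factor is at most one, so (7) follows. ∎

**Theorem 1.** *Assume (A).*

*(i) In Case II,*
$$R_n^{\rm M}\sim\theta\Big(\frac2{{\rm e}\,n\,w^*}\Big)^{1/3}.$$
*This value is attained by statistics satisfying $\mathbb E\,\Phi(xE_1,\dots,xE_k)\le x$ for all $x>0$. Along any sequence with ${\rm RMSE}+{\rm PB}=O(n^{-1/3})$, the values $\ln(n/k)$ are bounded and have all their limit points in $\mathcal Z$.*

*(ii) In Case III, $R_n^{\rm M}\ge(1+o(1))\,|g(\ln n)|$.*

*Proof.* **Bounds valid under (N).** Let $s\ge t_-$ and $\Delta:=T(s)/x-1$. Since $\xi(s+u)\le T(s+u)\le T(s)$, we have $J(s,x)\le\Delta_+^2$. Also, as $\Delta\downarrow0$,
$$J(s,x)\le\int_0^\infty\Big((1+\Delta)\,{\rm e}^{-\int_s^{s+u}a}-1\Big)_+^2du=(1+o(1))\frac{\Delta^3}{3a(s)}.\tag{8}$$
This is uniform in $s$, because the integrand vanishes for $u>C\Delta s$, and $a(s+u)/a(s)\to1$ uniformly on the remaining range.

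Take $\delta=1/(2\sqrt k)$ in (7). By (5), $kJ=O_{\mathbb P}(1)$, and so
$${\rm RMSE}+{\rm PB}\gtrsim k^{-1/2}.\tag{9}$$
Suppose next that $t_0<\infty$ and $g(t_0)<0$, and take $\delta=\gamma(t_0)/2$. Then $J=0$ with probability tending to one. Hence ${\rm RMSE}+{\rm PB}$ stays away from zero, and such values of $t_0$ can be discarded.

**Part (ii).** By the preceding bounds, we may assume that $k\to\infty$ and $t\to\infty$. Take $\delta=\gamma_n$. With probability tending to one, $\gamma(\tau)\ge\gamma_n$, and then $J\le(\varrho(\tau)-1)^2$. This is $o_{\mathbb P}(1/k)$ by (5). Now (7) and Lemma 1 give the claim.

**Lower bound in (i).** By (9), we may assume that $k>\sqrt n$. Take
$$\delta=(2a(t)/k)^{1/3}\asymp(kt)^{-1/3}.$$
Then $\varrho(\tau)-1=o_{\mathbb P}(\delta)$, and (8) gives $kJ\le2/3+o_{\mathbb P}(1)$. Since $k/a(t)=nw(t)$,
$${\rm RMSE}+{\rm PB}\ge(1+o(1))\Big(\frac2{{\rm e}\,n\,w(t)}\Big)^{1/3}.$$
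If $t_0=\infty$, then $w(t)\to0$ and the right side has larger order than $n^{-1/3}$. Otherwise $t_0\in\mathcal Z$, and $w(t_0)\le w^*$.

**Attainment in (i).** Choose $t_0\in\mathcal Z$ with $w(t_0)=w^*$. Since $g$ has a local maximum at $t_0$, we have $g'(t_0)=0$. Put
$$k=\lfloor n{\rm e}^{-t_0}\rfloor,\quad y=T_{n,k},\quad a_0=a(t_0),\quad \delta=(2a_0/k)^{1/3},\quad \psi(u)=(\delta-a_0u)_+,$$
and let $M(\lambda):=1+\mathbb E\,\psi(E_1/\lambda)$. Define
$$\Pi:=\prod_{i=1}^k\frac{1+\psi(V_i/y)}{M(1)},\qquad A:=\sup_{\lambda\ge1}\Big(1-\frac1\lambda\Big)\Big(\frac{M(1)}{M(\lambda)}\Big)^k,\qquad \Phi:=y\,(1-A\Pi).$$
The statistic $\Phi$ is monotone and at most $y$. By the definition of $A$, its mean under Pareto sampling with index $x=y/\lambda\le y$ is at most $x$. It therefore has no upward bias at any $x>0$, and its RMSE is $A\|\Pi\|_2$.

The function $M$ is increasing. On $[1,2]$,
$$k(\ln M)'=(1+O(\delta))\,\frac{k\delta^2}{2a_0}=\frac{1+O(\delta)}\delta.$$
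Since $\sup_{z\ge0}z\,{\rm e}^{-z/\delta}=\delta/{\rm e}$, it follows that $A\le(1+o(1))\,\delta/{\rm e}$.

Given $\tau=s$, the density of $V_1/y$ at $u$ is $y\,{\rm e}^{-z}/\xi(s+z)$, where $V_s(z)=yu$. Let $u\le\delta/a_0$ and $|s-t_0|=o(\delta)$. Then $z=u+O(\delta^2)$, and the density equals ${\rm e}^{-u}(1+a_0u+o(\delta))$. Consequently,
$$\mathbb E_s\big(1+\psi(V_1/y)\big)^2=M(1)^2+\int_0^\infty\big(2a_0u\,\psi+\psi^2\big)\,du+o(\delta^3)=M(1)^2+\frac{4+o(1)}{3k}.$$
As $\tau-t_0=o_{\mathbb P}(\delta)$, we obtain $\mathbb E_\tau\Pi^2\to{\rm e}^{4/3}$ in probability.

For arbitrary $s\in I$, the density on $[0,\delta/a_0]$ is at most ${\rm e}^{-u}(1+C\delta+C|s-t_0|)$. Hence $\mathbb E_s\Pi^2\le\exp(C+C|s-t_0|/\delta)$, which is uniformly integrable by (1). The event $\{\tau\notin I\}$ is negligible by (2), because $\Pi^2\le{\rm e}^{2k\delta}={\rm e}^{o(k)}$. Thus $\|\Pi\|_2\to{\rm e}^{2/3}$, and the RMSE is at most $(1+o(1))\,\delta\,{\rm e}^{-1/3}$. This matches the lower bound. ∎

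**Remark 1.** The attaining statistic depends on $\theta$. Its role is to show that the constant cannot be raised.

### 2.3 The mean-of-order-$p$ estimators

Let $S:=k^{-1}\sum{\rm e}^{pV_i}$ and $\mu_p(s):=\mathbb E_sS$. The latter is finite for all $p$, since $V_s(u)$ grows logarithmically in $u$. The population version of ${\rm H}_p$ is $h_p(s):=(1-1/\mu_p(s))/p$, with $h_0(s):=\mathbb E_sV_1$. An integration by parts gives
$$h_p(s)=\int_0^\infty\xi(s+u)\,\pi_{p,s}(u)\,du,\qquad \pi_{p,s}(u):=\frac{{\rm e}^{pV_s(u)-u}}{\mu_p(s)}.\tag{10}$$
Since $\pi_{p,s}$ is a probability density, the exponent only changes the weights in an average of $\xi$ above the threshold. This is why the sign of $g$ matters.

For $p=-q\le0$, we write $\nu:=1+q/t$ and $m:=k/\nu$. The number $m$ plays the role of an effective sample size.

**Lemma 3.** *The following statements hold uniformly in $s\in I$.*

*(a) If $p\le0$, then $\mu_p(s)\asymp1/\nu$ and ${\rm sd}_s({\rm H}_p)\gtrsim1/(tm)$.*

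*(b) If $p\le0$ and $m\to\infty$, then, uniformly in $y\in\mathbb R$,*
$$\mathbb E_s({\rm H}_p-y)^2\sim(h_p(s)-y)^2+\sigma_p^2(s),\qquad \sigma_p^2:=\frac{\mu_{2p}-\mu_p^2}{k\,p^2\mu_p^4}\asymp\frac1{t^2m},$$
*where $\sigma_0^2(s):={\rm Var}_s(V_1)/k$.*

*(c) If $p>0$ and $\mathbb P_s(S>K)\le1/10$, then ${\rm sd}_s({\rm H}_p)\gtrsim1/(t\sqrt k\,K^2)$.*

*(d) Let $k\to\infty$ and $\ln t=o(k)$. If $p$ is fixed, or if $p<0$ and $p=o(k)$, then $\{\tau\notin I\}$ contributes $O({\rm e}^{-ck})$ to the mean square error of ${\rm H}_p/T_{n,k}$.*

*Proof.* For every $p$,
$$\frac{\partial{\rm H}_p}{\partial E_i}=\frac{{\rm e}^{pV_i}\,\xi(s+E_i)}{kS^2}.\tag{11}$$

(a) The order of $\mu:=\mu_p(s)$ follows from (3). Write $E_i=Z/k+E_i'$, where $Z=k\min E_i$ is standard exponential and independent of $(E_i')$. Both ${\rm e}^{pV_i}$ and $1/(1+E_i)$ are non-increasing in $E_i$. So (3), (11), Chebyshev's sum inequality and Jensen's inequality give
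$$\frac{\partial{\rm H}_p}{\partial Z}\gtrsim\frac1{kt\,S\,(1+\bar E)}.$$
With probability at least $1/4$, we have $Z\ge1/4$, $S\le4\mu$ and $\bar E\le4$. Inequality (6), with $j=1$, then yields ${\rm sd}_s({\rm H}_p)\gtrsim1/(kt\mu)\asymp1/(tm)$.

(b) The case $p=0$ follows from (3). Let $q>0$, $x:=q/t$ and $\eta:={\rm e}^{-qV_1}$. For $r=2$ and $r=8$,
$$\mathbb E_s|\eta-\mu|^r\lesssim(x/\nu)^r/\nu.$$
For $x\le1$ this follows from $|\eta-1|\lesssim xE_1$, and for $x>1$ from $0\le\eta\le1$. On $0\le E_1\le1/\nu$, the variable $\eta$ decreases in $E_1$ at a rate $\gtrsim x$. Hence ${\rm Var}_s\,\eta\asymp x^2/\nu^3$, which gives the order of $\sigma_p^2$. Rosenthal's inequality gives
$$\|S-\mu\|_{8,s}\lesssim\frac x{\nu^2\sqrt m}.$$

Next, form $j=\lfloor k/\lceil\nu\rceil\rfloor\asymp m$ disjoint blocks of $\lceil\nu\rceil$ indices, and keep the smallest $E_i$ in each block. By (3) and Jensen's inequality, $S\ge(j/k)\,{\rm e}^{-CZ^*}$, where $Z^*$ is the average of $j$ IID standard exponentials. As $j\to\infty$, this gives $\|1/S\|_{4,s}\lesssim\nu$.

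Now use the identity
$${\rm H}_p=h_p(s)+\frac{\mu-S}{q\mu^2}+\frac{(\mu-S)^2}{q\mu^2S}.$$
The second term is centred, with variance $\sigma_p^2(s)$. By Hölder's inequality, the third has $L^2$ norm $\lesssim1/(tm)=o(\sigma_p(s))$. This proves (b).

(c) By (6), (11) and symmetry,
$$\sqrt k\,{\rm sd}_s({\rm H}_p)\ge\mathbb E_s\big[E_1\xi(s+E_1)/S^2\big].$$
The event $\{1\le E_1\le2,\ S\le K\}$ has probability greater than $1/10$, and (3) gives the claim.

(d) For $p>0$ we have $0\le{\rm H}_p\le1/p$. For $p=-q\le0$, Jensen's inequality and the boundedness of $s\xi(s)$ give
$$0\le{\rm H}_p\le\bar V{\rm e}^{q\bar V}\le(1+\bar E/\tau)^{C(q+1)}.$$
For integers $r=o(k)$ we have $\mathbb E\bar E^r\le2^r$. Also $\tau\ge1-{\rm e}^{-\tau}$, which has the ${\rm Beta}(n-k,k+1)$ law, so
$$\mathbb E\tau^{-r}\le\Big(\frac n{n-k-r}\Big)^r\le C^r.$$
Thus $\mathbb E({\rm H}_p/T_{n,k})^4\le{\rm e}^{o(k)}$. The Cauchy–Schwarz inequality and (2) complete the proof. ∎

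Parts (a) and (b) have the following consequence:
$$\text{if }p\le0\text{ and }{\rm RMSE}\to0,\quad\text{then }m\to\infty\text{ and }{\rm RMSE}\gtrsim m^{-1/2}\ge k^{-1/2}.\tag{12}$$

We also need the behaviour of (10) for large negative $p$. As $q\to\infty$, uniformly for $s$ in compact subsets of $(0,\infty)$,
$$\mu_{-q}(s)\sim\frac1{q\xi(s)},\qquad h_{-q}(s)=\xi(s)+\frac{\xi'(s)+o(1)}{q\,\xi(s)},\qquad \sigma_{-q}^2(s)\sim\frac{q\,\xi(s)^3}{2k}.\tag{13}$$
To see this, substitute $u=z/q$ and use dominated convergence on $u\le1$. The range $u>1$ has exponentially small weight.

**Theorem 2.** *Assume (A).*

*(i) In Case I, $R_n^{\rm H}\asymp n^{-1/2}$.*

*(ii) In Case II, $R_n^{\rm H}\sim\sqrt3\,\theta\,(4nw^*)^{-1/3}$. If $t_0\in\mathcal Z$ and $w(t_0)=w^*$, this value is attained by*
$$k=\lfloor n{\rm e}^{-t_0}\rfloor,\qquad p=-\frac{a(t_0)}{\theta\,T(t_0)}\,(4nw^*)^{1/3}.$$
*If this $t_0$ is unique, every asymptotically optimal pair $(p,k)$ is equivalent to the displayed one.*

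*(iii) In Case III, $R_n^{\rm H}\sim|g(\ln n)|$.*

*Proof.* First note that ${\rm PB}({\rm H}_p)=0$ for $p\ge0$. For a Pareto index $x$ with $px<1$ this follows from Jensen's inequality, and for $px\ge1$ from ${\rm H}_p\le1/p\le x$. The bound ${\rm H}_p\le1/p$ also shows that
$$\text{if }p>0\text{ and }{\rm RMSE}\to0,\quad\text{then }\limsup\,p\,T_{n,k}\le1.\tag{14}$$

**Upper bound in (i).** Choose $t_0\ge t_*$ with $g(t_0)>0$. The continuous function $p\mapsto h_p(t_0)$ tends to $\xi(t_0)>T(t_0)$ as $p\to-\infty$, and to zero as $p\to\infty$. Fix $p$ with $h_p(t_0)=T(t_0)$, and let $k=\lfloor n{\rm e}^{-t_0}\rfloor$.

The function $h_p$ is continuously differentiable in $s$, and $\|{\rm H}_p-h_p(s)\|_{2,s}=O(n^{-1/2})$ on $I$. The latter follows from Lemma 3(b) if $p\le0$, and from $|{\rm H}_p-h_p|\le|S-\mu_p|/p$ if $p>0$. With (1), (4) and Lemma 3(d), we get ${\rm RMSE}=O(n^{-1/2})$.

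**Lower bound in (i).** We may assume that ${\rm RMSE}\to0$, and by (12) that $p>0$. Then $p\lesssim t$ by (14). If $t$ or $k$ is bounded, Lemma 3(c) applies with a bounded $K$ and gives ${\rm RMSE}\gtrsim k^{-1/2}$.

If $t\to\infty$ and $k\to\infty$, then $p\le(1+o(1))\,t$. For $|s-t|\le1$, bounding the logarithm by its tangent at $5/4$ gives
$$pV_s(u)\le\frac98\,s\ln\Big(1+\frac us\Big)\le\frac s{16}+\frac{9u}{10}.$$
So $\mu_p(s)\le10\,{\rm e}^{s/16}$. Lemma 3(c), with $K=10\mu_p(s)$, gives ${\rm RMSE}\gtrsim k^{-1/2}{\rm e}^{-t/8}\ge n^{-1/2}$.

**Lower bound in (ii).** Let ${\rm RMSE}=O(n^{-1/3})$.

Suppose that $p\ge0$. Theorem 1 gives $t_0\in\mathcal Z$, and by (14) we may assume that $p\to p_0<\infty$. Jensen's inequality gives $\mathbb E_s{\rm H}_p\le h_p(s)$, while (10) gives $h_{p_0}(t_0)<T(t_0)$. Since $h_p(s)$ is jointly continuous, the RMSE does not tend to zero. This is a contradiction.

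Hence $p=-q<0$, and $k\gtrsim n^{2/3}$ by (12). Since $\pi_{p,s}\lesssim\nu$, at least half of its mass lies on $u\ge c/\nu$. Thus (10) and (N) give
$$h_p(s)\le T(s)\Big(1-\frac c{t\nu}\Big),\qquad s\in I.$$
By (5), $\varrho(\tau)-1=o_{\mathbb P}((kt)^{-1/3})$. Lemma 3(b) therefore yields
$${\rm RMSE}\gtrsim\frac1{t\nu}+\sqrt{\frac\nu k}\ge(kt)^{-1/3}=(nt\,{\rm e}^{-t})^{-1/3}.$$
It follows that $t_0<\infty$ and $q\asymp n^{1/3}$.

By (13), the RMSE can tend to zero only if $g(t_0)=0$. Then $g'(t_0)=0$, so $\xi'(t_0)/\xi(t_0)=-a(t_0)$. With $z:=a(t_0)/(qT(t_0))$, relations (5) and (13) give
$$\frac{h_p(\tau)}{T_{n,k}}-1\le-z\,(1+o_{\mathbb P}(1)),\qquad \frac{\sigma_p^2(\tau)}{T_{n,k}^2}=\frac{1+o_{\mathbb P}(1)}{2n\,w(t_0)\,z}.$$
Consequently,
$${\rm RMSE}^2\ge(1+o(1))\Big(z^2+\frac1{2n\,w(t_0)\,z}\Big)\ge(3+o(1))\,(4n\,w(t_0))^{-2/3}.\tag{15}$$
Equality in the last step requires $z\sim(4nw(t_0))^{-1/3}$. This proves the lower bound, and also the uniqueness statement once the bound is shown to be attained.

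**Upper bound in (ii).** Take the stated $(p,k)$. On $\{\tau\in I\}$, the variable $\xi(\tau)/T_{n,k}-1$ has $L^2$ norm $O(n^{-1/2})$. By (13), Lemma 3(b) and (d), and bounded convergence, both inequalities in (15) become asymptotic equalities.

**Lower bound in (iii).** For $p\ge0$, apply Theorem 1. For $p<0$, let ${\rm RMSE}=O(\gamma_n)$. Then $k^{-1/2}=O(\gamma_n)$ by (12), and (10) gives
$$h_p(\tau)/T_{n,k}\le\varrho(\tau)\,(1-\gamma(\tau))\quad\text{on }\{\tau\in I\}.$$
By Lemma 3(b), this rules out $t_0<\infty$. If $t_0=\infty$, then $\varrho(\tau)-1=o_{\mathbb P}(k^{-1/2})=o_{\mathbb P}(\gamma_n)$. Hence ${\rm RMSE}\ge(1+o(1))\gamma_n$.

**Upper bound in (iii).** Take $k=\lfloor\exp\sqrt{\ln n}\rfloor$ and $p=-\sqrt k$. Then $t\sim\ln n$, and every negative power of $k$ is $o(|g(\ln n)|)$.

By (2) and Lemma 3(b) and (d), the event $\{|\tau-t|>k^{-1/3}\}$ is negligible. For $|s-t|\le k^{-1/3}$, the mass of $\pi_{p,s}$ beyond $k^{-1/3}$ is $\lesssim\nu\exp(-ck^{1/6}/t)$, which is negligible too. For $u\le k^{-1/3}$,
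$$\xi(s+u)/T_{n,k}=1+(1+o(1))\,g(\ln n).$$
Finally, $\sigma_p/T_{n,k}=O(k^{-1/4})$. So (10) and Lemma 3(b) give the result. ∎

**Remark 2.** For large negative $p$, $1/{\rm H}_p$ behaves as a one-sided kernel estimator of the hazard rate of $\ln X$ at the threshold. The resulting cube-root balance is classical in hazard estimation, as in [23]. Theorem 2 shows that in Case II no other regime of $(p,k)$ does better.

### 2.4 The power mean estimators

**Theorem 3.** *Assume (A) and (N).*

*(i) For both normalizations,*
$$R_n^{\rm PM}\ge(6+o(1))\,\theta\,\frac{\ln\ln n}{\ln^2n}.$$

*(ii) In Case III, if $g(s)=o(\ln s/s)$, then $R_n^{\rm PM}\ge(1+o(1))\,|g(\ln n)|$.*

*(iii) For the Weibull model and the GG normalization, equality holds in (i).*

*Proof.* Write $N:=\ln n$ and $\ell:=\ln N$. Let $r_n:=\ell/N^2$ in (i) and (iii), and $r_n:=|g(N)|$ in (ii). In each case $N^{-C}\le r_n=o(\ell/N)$. In Steps 1–5 we consider a sequence with ${\rm RMSE}=O(r_n)$.

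**Step 1: reduction to a fixed threshold.** By (3), for $s\in I$,
$$\sum_iE_i\frac{\partial\,{\rm PM}_p}{\partial E_i}={\rm PM}_p\sum_i\frac{V_i^p}{\sum_jV_j^p}\,\frac{E_i\,\xi(s+E_i)}{V_i}\gtrsim\frac{{\rm PM}_p}{1+\max E_i}.$$
The estimator tends to one in probability, and $\mathbb P(\max E_i\le\ln(2k))\ge1/2$. So (6) gives $k^{-1/2}\lesssim r_n\ln(2k)$. In particular, $k\ge r_n^{-3/2}$.

By (1), $|\tau-t|\le\ell/\sqrt k$ with probability tending to one. Hence there is a non-random $s$, with $|s-t|\le\ell/\sqrt k\to0$, at which the conditional RMSE is at most $1+o(1)$ times the RMSE.

For this $s$, (4) gives $\varrho(s)=1+o(r_n)$. This is clear if $k\ge r_n^{-3}$. Otherwise $\ln k\lesssim\ell$ and $t\sim N$, so that $\ell/(t\sqrt k)\lesssim r_n\ell^2/N$.

We now condition on $\tau=s$ and drop the subscript. Put
$$v(u):=\frac{V_s(u)}{T(s)},\qquad v^*(u):=\int_0^u\frac{T(s+z)}{T(s)}\,dz,\qquad Y:=\frac{{\rm PM}_p}{T(s)}.$$
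Then $\min(u,1)\lesssim v(u)\le v^*(u)\le u$, and $u-v^*(u)\gtrsim1/t$ on $[1,2]$. Moreover,
$$\delta:=\|Y-1\|_2\le{\rm RMSE}+o(r_n).\tag{16}$$

**Step 2: exponents $p\ge1$.** Jensen's inequality gives ${\rm PB}({\rm PM}_p)=0$, so the bound in (ii) follows from Theorem 1.

For (i), let $x:=\mathbb E\,v^*(E_1)\le1-c/t$. Since $v^*$ is concave, $xu-v^*(u)$ changes sign once, from negative to positive, at some $u_0$. By convexity,
$$(xu)^p-v^*(u)^p\ge p\,v^*(u_0)^{p-1}\,(xu-v^*(u)).$$
Taking expectations gives $\mathbb E\,v^*(E_1)^p\le x^p\,\Gamma(1+p)$. Hence $\mathbb EY\le x$ and $\delta\gtrsim1/N$, which contradicts (16).

From now on, $\varepsilon:=1+p\in(0,2)$.

**Step 3: exponents $p=-q\le-3/5$.** Here $Y=W^{-1/q}$, where
$$W:=\frac1{k\,\Gamma(\varepsilon)}\sum_{i=1}^kv(E_i)^{-q}.$$
Put $x_0:=(k\,\Gamma(\varepsilon))^{-1/q}$ and $\omega:=kx_0\asymp\varepsilon\,k^{-\varepsilon/q}$. Let $W'$ be the sum $W$ with the terms having $E_i\le x_0$ removed, and let $\Sigma$ be the sum of the second moments of the terms of $W'$. Direct integration, using $v(u)\gtrsim\min(u,1)$, gives
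$$\mathbb P(W\ne W')\le\omega,\qquad \mathbb E(W-W')\lesssim k^{-\varepsilon/q},\qquad {\rm Var}\,W'\le\Sigma\lesssim\omega.\tag{17}$$
It also gives $\mathbb EW'\lesssim\varepsilon\ln(k/\varepsilon)$.

A single $E_i<x_0/2$ forces $Y<1/2$. Hence $1-{\rm e}^{-\omega/2}\le4\delta^2$, and so $\omega\lesssim r_n^2$.

It follows that $W'\to1$ in probability, and therefore $\liminf\mathbb EW'\ge1$. This forces $\varepsilon\gtrsim1/N$. Then $k^{-\varepsilon/q}\asymp\omega/\varepsilon\lesssim Nr_n^2$, that is,
$$\varepsilon\ln k\ge q\ln\frac1{Nr_n^2}-O(1).\tag{18}$$
In particular $\varepsilon\gtrsim\ell/N$, and thus
$$k^{-\varepsilon/q}\lesssim r_n^2N/\ell=o(r_n).\tag{19}$$

**Step 4: the bias cannot exceed the error.** Let $f(y):=(y^p-1)/p$, an increasing concave function, and put
$$\zeta:=-f(Y)=\frac1{k\,\Gamma(\varepsilon)}\sum_{i=1}^k\big\{\mathbb Ef(E_1)-f(v(E_i))\big\},\qquad d:=\mathbb E\zeta\ge0.$$
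We claim that
$$d\le\delta+o(r_n).\tag{20}$$

Let $\mathcal B:=\{Y<1/2\}$, so that $\mathbb P(\mathcal B)\le4\delta^2$. Outside $\mathcal B$, Taylor's formula gives $\zeta\le(1-Y)+8(1-Y)^2$. Hence $\mathbb E[\zeta;\mathcal B^c]\le\delta+8\delta^2$.

If $p>-3/5$, the variables $f(v(E_i))$ have bounded moments of order $3/2$. The von Bahr–Esseen and Hölder inequalities give
$$\mathbb E[\zeta;\mathcal B]\le d\,\mathbb P(\mathcal B)+Ck^{-1/3}\,\mathbb P(\mathcal B)^{1/3}\le d\,\mathbb P(\mathcal B)+O(r_n^{7/6}).$$
If $p\le-3/5$, then $\zeta=(W-1)/q$, and (17) and (19) give
$$\mathbb E[\zeta;\mathcal B]\le d\,\mathbb P(\mathcal B)+C\sqrt{\omega\,\mathbb P(\mathcal B)}+Ck^{-\varepsilon/q}=d\,\mathbb P(\mathcal B)+o(r_n).$$
In both cases (20) follows.

**Step 5: the size of the bias.** Concavity gives $f(u)-f(v)\ge u^{p-1}(u-v)$. Hence
$$d\ge\frac1{\Gamma(\varepsilon)}\int_0^\infty\Big(1-\frac{v(u)}u\Big)u^{\varepsilon-1}{\rm e}^{-u}\,du.\tag{21}$$
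In Case III, the bracket is at least $\gamma(s)\ge\gamma_n$. With (16), (20) and Lemma 1, this proves (ii).

For (i), restricting (21) to $[1,2]$ gives $d\gtrsim\varepsilon/t$. By (20), $\varepsilon\lesssim t\ell/N^2\to0$, so Step 3 applies. Its conclusion $\varepsilon\gtrsim\ell/N$ then forces $t\gtrsim N$.

As $s\to\infty$, we have $s(u-v^*(u))/u^2\to1/2$. Fatou's lemma in (21) therefore gives $d\ge(1+o(1))\,\varepsilon/(2t)$. Also, (18) now reads $\varepsilon\ln k\ge(3+o(1))\,\ell$. Since $t+\ln k=N$,
$$d\ge(1+o(1))\,\frac{3\ell}{2\,t\ln k}\ge(6+o(1))\,\frac\ell{N^2}.$$
With (16) and (20), this proves (i).

**Step 6: attainment.** For the Weibull model and GG, take
$$k=\lfloor\sqrt n\rfloor,\qquad p=-1+\varepsilon,\qquad \varepsilon=D\ell/\ln k,$$
with a fixed $D>3$. Then $k^{-\varepsilon/q}\le N^{-D}$ and $\omega=o(r_n^2)$.

For $s\in I$ we have $v(u)=s\ln(1+u/s)$, and $1\le u/v(u)\le1+u/(2s)$. Therefore $1\le\mathbb E_sW\le1+\varepsilon/(2s)$. The estimates (17) did not use any assumption on the RMSE, and they give
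$$\|(W'-1)_+\|_{2,s}\le\frac\varepsilon{2s}+o(r_n),\qquad \|(1-W')_+\|_{2,s}=o(r_n).$$
From $Y=W^{-1/q}$ and $W\ge W'$, we get
$$|Y-1|\le\frac{(W'-1)_+}q+C(1-W')_++\mathbf 1\{W\ne W'\}+Y\,\mathbf 1\{W'<1/2\}.$$

The power mean inequality gives $Y\le\Gamma(\varepsilon)^{1/q}\bar E\lesssim N\bar E$, for every $s>0$. Maurer's inequality gives $\mathbb P_s(W'<1/2)\le{\rm e}^{-c/\omega}$. So the last term is negligible, and
$$\|Y-1\|_{2,s}\le\frac\varepsilon{2qs}+o(r_n),\qquad s\in I.$$

The estimator equals $tY/\tau$. The event $\{|\tau-t|>k^{-1/3}\}$ is negligible, by (2), the bound on $Y$, and the bound $\mathbb E\tau^{-4}=O(1)$ from the proof of Lemma 3(d). Thus
$${\rm RMSE}\le(1+o(1))\,\frac\varepsilon{2t}=(2D+o(1))\,\frac\ell{N^2}.$$
Letting $D\downarrow3$ proves (iii). ∎

### 2.5 Optimal RMSE for particular models

**Corollary 1.** *For the Weibull model, the GG normalization and $\kappa\ge1/{\rm e}$,*
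$$R_n^{\rm M}\sim\theta\Big(\frac2n\Big)^{1/3},\qquad R_n^{\rm H}\sim\sqrt3\,\theta\Big(\frac{\rm e}{4n}\Big)^{1/3},\qquad R_n^{\rm PM}\sim6\theta\,\frac{\ln\ln n}{\ln^2n}.$$
*Every asymptotically optimal tuning of ${\rm H}_p$ satisfies $k/n\to1/{\rm e}$ and $p\sim-(4n/{\rm e})^{1/3}/\theta$.*

*Proof.* Here $g\equiv0$, and $w(s)=s\,{\rm e}^{-s}$ has its unique maximum at $s=1$. ∎

For fixed $p$, the expansions in [1] give only the order $1/\ln n$ for both generalized means in this setting. The next corollary covers the models with $b(s)\sim\alpha/s$, which are singled out in [1].

**Corollary 2.** *Assume (A) and $s\,b(s)\to\alpha\in\mathbb R$. Put $\alpha^\bullet:=\alpha$ for GG and $\alpha^\bullet:=\alpha+\theta$ for G.*

*(i) If $\alpha^\bullet>0$, then $R_n^{\rm H}\asymp n^{-1/2}$ for every $\kappa$.*

*(ii) If $\alpha^\bullet<0$ and $\kappa$ is small enough, then $R_n^{\rm H}\sim|\alpha^\bullet|/\ln n$. Moreover, $R_n^{\rm PM}$ and $R_n^{\rm M}$ are both at least $(1+o(1))|\alpha^\bullet|/\ln n$.*

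*Proof.* Since $sT^{\rm G}(s)=1-1/s+O(s^{-2})$, we have $s\,g(s)\to\alpha^\bullet$ for both normalizations. Apply Theorems 1–3. ∎

**Remark 3.** The bias-cancelling exponent of ${\rm PM}_p$ found in [1] can be written as $2\alpha^\bullet/\theta-1$. It falls below $-1$ exactly when $\alpha^\bullet<0$. Corollary 2 shows that, in this situation and for small $\kappa$, the error of order $1/\ln n$ cannot be removed by any sequence of exponents in either class. Nor can it be removed by any monotone statistic without upward Pareto bias.

**Remark 4.** For the Half-Normal model, and for the Gamma model with shape below one, $b$ is ultimately positive [2, Section 4.1]. These models are in Case I for both normalizations, as is the Weibull model for G. For the Half-Logistic model, and for the Gamma model with shape $\varsigma>1$, $Q$ is strictly concave with $Q(0+)=0$ and $\theta=1$, so $b<0$ everywhere. With GG, they are in Case III for every $\kappa$. Their values of $R_n^{\rm H}$ are equivalent to $\ln2/\ln n$ and $(\varsigma-1)\ln\ln n/\ln n$, respectively.

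**Remark 5.** The root-$n$ rate in Case I is not evidence of good tail estimation. Its proof uses only the inequality $\xi(t_0)>\theta T(t_0)$, and it works for any positive target in place of $\theta$. If $\liminf_{s\to0}s\xi(s)>0$, as in all the models of Remark 4, then $\xi(s)/T^{\rm G}(s)\to\infty$ as $s\to0$. Hence every positive number is estimated with error $O(n^{-1/2})$ by ${\rm H}_p/T^{\rm G}_{n,k}$, for some fixed $p$ and some fixed sample fraction.

## 3 Finite sample comparison with published simulations

We ran no new simulations. Table 1 sets Corollary 1 against the values reported in Table 2 and in the appendix of [1], for ${\rm H}_{-10}/T^{\rm GG}_{n,k}$ and standard Exponential data.

**Table 1.** Simulated values from [1], with $p=-10$, and asymptotic values from Corollary 1.

| $n$ | 100 | 200 | 400 | 750 | 1000 | 1500 | 2000 |
|---|---|---|---|---|---|---|---|
| Simulated RMSE | 0.560 | 0.298 | 0.200 | 0.153 | 0.137 | 0.121 | 0.113 |
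| $\sqrt3\,({\rm e}/(4n))^{1/3}$ | 0.328 | 0.260 | 0.207 | 0.168 | 0.152 | 0.133 | 0.121 |
| Asymptotically optimal $p$ | −5.3 | −6.7 | −8.4 | −10.3 | −11.4 | −13.0 | −14.3 |
| Simulated optimal $k/n$ | 0.44 | 0.38 | 0.43 | 0.34 | 0.41 | 0.29 | 0.39 |

The theory accounts for several features of those simulations.

- For $n\ge400$, the exponent $-10$ is close to the asymptotically optimal one. The simulated RMSE then lies between 3% and 11% below the asymptotic value, which is not a finite-sample bound.
- The simulated optimal sample fractions fluctuate around $1/{\rm e}\approx0.368$ and show no tendency to vanish.
- For $\theta=1/2$, the exponent selected in [1] is $-20$, in agreement with the factor $1/\theta$ in Corollary 1.
- For the Half-Normal model and ${\rm H}_1/T^{\rm G}_{n,k}$, the reported RMSE is about $0.29/\sqrt n$ at every sample size, with $k/n\approx0.83$. This is the behaviour described in Case I and Remark 5.

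## 4 Conclusions

Under (A), and in Cases I–III, the sign of $g$ determines how far the mean-of-order-$p$ estimators of the WTC can be improved by deterministic tuning. In Case II, the best ${\rm H}_p$ has a cube-root error. No monotone statistic without upward Pareto bias can lower that error, asymptotically, by more than the factor $\sqrt3\,{\rm e}^{1/3}/2$, and every ${\rm PM}_p$ stays at a logarithmic rate. In Case III, the error $|g(\ln n)|$ is attained by ${\rm H}_p$ and cannot be improved at first order by such a statistic.

These bounds concern specific classes of estimators at a fixed model. They do not cover data-driven choices of $(p,k)$ or statistics that are not monotone. We have not determined $R_n^{\rm PM}$ in Case I, nor the exact errors when $g$ is negative and decays faster than every power.
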